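\documentclass{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\V}{\mathcal{V}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Analysis of Stochastic Greedy on the Integer Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many allocation problems ask for a multiset of bounded size that maximizes a monotone function with diminishing returns.
For this task, Schiabel, Kungurtsev, and Mare\v{c}ek proposed the \textsc{Stochastic Greedy Lattice} algorithm, which inspects only $s$ random elements out of $n$ at each of a decreasing sequence of thresholds.
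Their main theorem states that the approximation ratio is $1-\frac1e-\bar t\varepsilon$ with probability greater than $\frac12$, for an explicit $\bar t=\bar t(n,s)$.
We give a short, self-contained proof, which fits the copies selected by the algorithm into the area under a randomly perturbed hyperbola and applies Markov's inequality once.
The proof avoids a gap in the original argument, and it replaces $\bar t$ by the smaller number $\frac{2n}{es}$.
\end{abstract}

\section{Introduction}

Diminishing returns arise throughout machine learning and operations research, for instance in placing sensors \cite{krause} and in dividing an advertising budget \cite{alon}.
In the second example an item can be bought many times, so a solution is a vector of multiplicities indexed by a ground set $\V\coloneqq\{1,\dots,n\}$.

A function $f:\mathbb{Z}_+^{\V}\to\mathbb{R}$ of such vectors is \emph{DR-submodular} if
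\begin{equation}\label{eq:dr}
f(\x+\one_v)-f(\x)\ \ge\ f(\y+\one_v)-f(\y)
\qquad\text{whenever } \x\preccurlyeq\y \text{ and } v\in\V .
\end{equation}
Given a value oracle for a monotone DR-submodular $f$, a vector $\bb$ of supplies, and a cardinality bound $r$, the problem is to approximate
\begin{equation}\label{eq:problem}
\OPT\coloneqq\max\{f(\x)\ :\ \x\in\mathbb{Z}_+^{\V},\ \x\preccurlyeq\bb,\ \|\x\|_1\le r\}.
\end{equation}

Schiabel, Kungurtsev, and Mare\v{c}ek \cite{skm} introduced the \textsc{Stochastic Greedy Lattice} algorithm (\textsc{SGL}) for \eqref{eq:problem}.
Each of its iterations samples $s=\lfloor\frac nr\log\frac1\varepsilon\rfloor$ elements.
Their main result \cite[Theorem~1]{skm} is that, with probability greater than $\frac12$, the output has value at least $(1-\frac1e-\bar t\varepsilon)\,\OPT$, where
\begin{equation}\label{eq:tbar}
\bar t\coloneqq\frac{\log(1-2^{-1/n})}{\log(1-s/n)} .
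\end{equation}
This quantity is defined exactly when $1\le s<n$.

\subsection{Our Results}

We prove this theorem for the same algorithm and for all parameters for which $\bar t$ is defined. Specifically, we give:
\begin{itemize}
\item a proof whose probabilistic part consists of one geometric series and one use of Markov's inequality, with no induction over iterations and no need for all elements to have been sampled recently;
\item the error term $\frac{2n}{es}\varepsilon$, which is always smaller than $\bar t\varepsilon$, and smaller by a factor of order $\log n$ when $s\le n/2$;
\item by the same argument, a guarantee for a single run at any higher level of confidence.
\end{itemize}

\section{Background and Notation}

\paragraph{Notation}
We write $\one_v$ for the unit vector of $v\in\V$, $\preccurlyeq$ for the coordinate-wise order, and $\lor$ for the coordinate-wise maximum.
Logarithms are natural, and $e$ always denotes their base.

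\paragraph{Definitions}
The marginal gain of $\y$ at $\x$ is $f(\y\mid\x)\coloneqq f(\x+\y)-f(\x)$.
As in \cite{skm}, $f$ is \emph{monotone} (its marginal gains are non-negative) and \emph{normalized} ($f(\mathbf 0)=0$).
We assume that every $b_v\ge1$, that $1\le r\le\|\bb\|_1$, and that $0<\varepsilon<1$.
An element $v$ is \emph{available} at $\x$ if $x_v<b_v$.

By monotonicity, we may fix an optimal solution $\x^*$ with $\|\x^*\|_1=r$.
Adding the missing copies of $\x^*$ to any $\x$ one at a time and using \eqref{eq:dr} gives the standard inequality
\begin{equation}\label{eq:gap}
\OPT-f(\x)\ \le\ f(\x\lor\x^*)-f(\x)\ \le\sum_{v:\,x_v<x_v^*}x^*_v\,f(\one_v\mid\x).
\end{equation}
Every element in this sum is available at $\x$.

\subsection{Prior Work}

For set functions, Nemhauser \emph{et al.} \cite{nwf} proved that \textsc{Greedy} has ratio $1-\frac1e$, and Feige \cite{feige} proved that a better constant is NP-hard to achieve.
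Two ways of accelerating \textsc{Greedy} are the decreasing thresholds of Badanidiyuru and Vondr\'ak \cite{bv} and the subsampling of Mirzasoleiman \emph{et al.} \cite{mirz}.
Soma and Yoshida \cite{sy} carried decreasing thresholds over to the integer lattice, choosing the number of copies by binary search.
\textsc{SGL} is their algorithm with each pass over $\V$ replaced by a pass over a fresh sample.

The only earlier analysis of \textsc{SGL} that we know of is the one in \cite{skm}.
It observes that the time since an element was last sampled is geometric.
Treating these $n$ times as independent, it estimates the probability that all of them are at most $\bar t$ at a given iteration.
It then uses this event at all iterations simultaneously, in order to run the induction of \cite{sy}.
The estimate does not justify that step.
For example, if $n=2$ and $s=1$ then $\bar t<2$, yet the probability that neither of two available elements is skipped twice in a row during $T$ iterations is $2^{1-T}$.

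\paragraph{Borrowed Ideas}
We keep the geometric waiting times of \cite{skm}.
The first paragraph of the proof of Lemma~\ref{lem:gap} is an observation of Soma and Yoshida \cite[proof of Lemma~3]{sy}.
Accounting for a greedy algorithm by its cost per unit of value goes back to work on covering problems \cite{chvatal,wolsey}, and Feige, Lov\'asz, and Tetali \cite{flt} bound such a cost by fitting one histogram inside another.
The step we add is to choose a random enclosing region whose expected area can be computed exactly.

\section{The Algorithm}

Let $d\coloneqq\max_{v\in\V}f(\one_v)$ and $\Theta_{stop}\coloneqq\varepsilon d/r$.
Iteration $t=0,1,\dots$ of \textsc{SGL} uses the threshold
\begin{equation}\label{eq:theta}
\Theta_t\coloneqq\max\{(1-\varepsilon)^t d,\ \Theta_{stop}\}.
\end{equation}
It \emph{examines} each sampled element, adding as many copies as it can at an average gain of at least $\Theta_t$; see Algorithm~\ref{alg:sgl}.
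The additions within an iteration accumulate, as in the verbal description in \cite{skm} and in \cite{sy}.

\begin{algorithm}[ht]
\caption{\textsc{SGL} of \cite{skm}, with an explicit exit for runs that have stalled.}
\label{alg:sgl}
$\x\gets\mathbf 0$; $t\gets0$\;
\While{$\|\x\|_1<r$}{
  $Q_t\gets$ a uniformly random set of $s$ available elements (all of them, if there are fewer)\;
  \For{$v\in Q_t$, in any order,}{
    $k\gets$ the largest integer in $[0,\min\{b_v-x_v,\,r-\|\x\|_1\}]$ with $f(k\one_v\mid\x)\ge k\Theta_t$\;
    $\x\gets\x+k\one_v$\;
  }
  \textbf{if} every available element has been examined at threshold $\Theta_{stop}$ \textbf{then break}\;
  $t\gets t+1$\;
}
\KwRet $\x$\;
\end{algorithm}

The pseudocode in \cite{skm} has no \textbf{break}, and so it may idle forever, for instance on $f(\x)=\min\{\|\x\|_1,1\}$ with $r=2$.
The exit does not affect the solution: when it is taken, either $\|\x\|_1=r$ or all available marginal gains are below $\Theta_{stop}$ (see the proof of Lemma~\ref{lem:gap}), so $\x$ could never change again.
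With the exit, the algorithm halts almost surely, because the threshold reaches $\Theta_{stop}$ and each iteration samples each available element with probability at least $s/n$.

\section{An Analysis}

The analysis applies to any sample size $1\le s<n$.
The case $\OPT=0$ is trivial, so we scale $f$ to have $\OPT=1$; then $0<d\le1$.
Let $\x^t$ be the solution after $t$ iterations, that is, at the start of iteration $t$, and put
\[
g_t\coloneqq1-f(\x^t),\qquad p\coloneqq\frac sn,\qquad \eta\coloneqq\frac{\varepsilon}{p}.
\]

\subsection{Bounding the Gap to the Optimum}

Take independent, uniformly random orderings $\pi_t$ of $\V$, one for each $t\in\mathbb{Z}$, and generate $Q_t$ as the first $s$ available elements of $\pi_t$.
The orderings with $t<0$ are not used by the algorithm; they serve to make all times look alike.
Let $A_{v,t}$ be the least $j\ge1$ such that $v$ is among the first $s$ entries of $\pi_{t-j}$, and define
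\[
R_t\coloneqq\sum_{v\in\V}x_v^*\,(1-\varepsilon)^{-A_{v,t}} .
\]
All the $R_t$ have the same distribution, and each $A_{v,t}$ is geometric with parameter $p$. Hence, if $\eta<1$,
\begin{equation}\label{eq:R}
R_t\ge r
\qquad\text{and}\qquad
\E R_t=r\sum_{j\ge1}\frac{p(1-p)^{j-1}}{(1-\varepsilon)^{j}}=\frac{rp}{p-\varepsilon}=\frac{r}{1-\eta}.
\end{equation}

\begin{lemma}\label{lem:gap}
If iteration $t$ is executed, then $g_t\le\Theta_tR_t$.
If the output $\x$ has $\|\x\|_1<r$, then $1-f(\x)\le\varepsilon$.
\end{lemma}

\begin{proof}
Suppose that $v$ is examined at threshold $\Theta$, and that at some later moment $v$ is still available and $\|\x\|_1<r$.
Then one more copy of $v$ would have been feasible at the examination.
By the maximality of $k$, that copy would have gained less than $\Theta$.
By \eqref{eq:dr}, $f(\one_v\mid\x)<\Theta$ at the later moment too.

Now let $v$ be available at $\x^t$, put $j=A_{v,t}$, and extend \eqref{eq:theta} to negative indices.
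If $t-j\ge0$, then $v$ was examined in iteration $t-j$.
If $t-j<0$, then $f(\one_v\mid\x^t)\le d\le\Theta_{t-j}$.
In both cases
\[
f(\one_v\mid\x^t)\ \le\ \Theta_{t-j}\ \le\ (1-\varepsilon)^{-j}\,\Theta_t ,
\]
and \eqref{eq:gap} gives the first claim.
In the situation of the second claim, every available element has been examined at $\Theta_{stop}$, so \eqref{eq:gap} gives $1-f(\x)\le r\Theta_{stop}\le\varepsilon$.
\end{proof}

\subsection{The Probabilistic Approximation Guarantee}

Roughly speaking, Lemma~\ref{lem:gap} says that when the gap is $y$, a unit of value costs at most $R_t/y$ copies.
The number of copies needed to reach a given gap is therefore bounded by an area under a perturbed hyperbola.

\begin{theorem}\label{thm:main}
Let $f$ be normalized, monotone, and DR-submodular, and let $1\le s<n$.
With probability greater than $\frac12$, the output $\x$ of \textsc{SGL} satisfies
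\[
f(\x)\ \ge\ \Bigl(1-\frac1e-\frac{2n}{es}\,\varepsilon\Bigr)\OPT\ \ge\ \Bigl(1-\frac1e-\bar t\varepsilon\Bigr)\OPT .
\]
\end{theorem}

\begin{proof}
Put $a\coloneqq(1+2\eta)/e$, so that the first inequality reads $1-f(\x)\le a$.
We may assume $a<1$.
Then $\eta<1$, so $a>\eta\ge\varepsilon$, and $\ell\coloneqq\log\frac1a$ lies in $(0,1)$.
For $z>0$, let $\tau(z)$ be the least $t\ge0$ with $z\Theta_t<1$, or $0$ if there is none.
This index is not random.
Let $Z$ be the area of the region
\[
D\coloneqq\{(z,y)\in(0,\infty)\times(a,1)\ :\ zy<R_{\tau(z)}\}.
\]

\emph{If $1-f(\x)>a$, then $Z\ge r$.}
By Lemma~\ref{lem:gap}, such a run adds $r$ copies.
Assign to each executed iteration $t$ the rectangle $(0,1/\Theta_t)\times(g_{t+1},g_t)$.
Its area $(g_t-g_{t+1})/\Theta_t$ is at least the number of copies added in that iteration, and the rectangles are disjoint.
They also lie in $D$: a point $(z,y)$ of rectangle $t$ has $a<y<1$ and $\tau\coloneqq\tau(z)\le t$, so by Lemma~\ref{lem:gap},
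\[
zy\ <\ zg_t\ \le\ zg_\tau\ \le\ z\Theta_\tau R_\tau\ <\ R_\tau .
\]

\emph{The event $Z\ge r$ has probability less than $\frac12$.}
With a constant $w$ in place of $R_{\tau(z)}$, the region would have area $\int_a^1\frac wy\,dy=w\ell$.
Thus $Z\ge r\ell$ by \eqref{eq:R}.
Moreover, each point of $(0,\infty)\times(a,1)$ belongs to $D$ with probability $\Pr[zy<R_0]$, so Tonelli's theorem gives $\E Z=\E[R_0\ell]=r\ell/(1-\eta)$.
Markov's inequality, applied to $Z-r\ell$, yields
\begin{equation}\label{eq:markov}
\Pr[Z\ge r]\ \le\ \frac{\ell}{1-\ell}\cdot\frac{\eta}{1-\eta}\ <\ \frac12 .
\end{equation}
The last step uses the elementary bound $1-\ell=\log(1+2\eta)>\frac{2\eta}{1+\eta}$, which also gives $\ell<\frac{1-\eta}{1+\eta}$.

\emph{Comparison with $\bar t$.}
It remains to check that $p\bar t\ge\frac2e$, for which $p\bar t>\frac34$ suffices.
By \eqref{eq:tbar}, $(1-p)^{\bar t}=1-2^{-1/n}<\frac1n\le1-p$, so $\bar t>1$.
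Bernoulli's inequality $(1-p)^{\bar t}\ge1-p\bar t$ then gives $p\bar t\ge2^{-1/n}$, which exceeds $\frac34$ for $n\ge3$.
For $n=2$ we have $p=\frac12$ and $\bar t=\log_2(2+\sqrt2)>\frac32$.
\end{proof}

The confidence can be raised without repeating the run.
For $0<\delta\le\frac12$, use $a=(1+u)/e$ with $u=\eta/\delta\ge2\eta$ in the proof.
From $\log(1+u)>\frac{u}{1+u/2}$ we get $\frac{\ell}{1-\ell}<\frac{1-u/2}{u}\le\frac{1-\eta}{u}$, so the middle term of \eqref{eq:markov} is less than $\delta$.
The ratio is therefore at least $1-\frac1e-\frac{n\varepsilon}{es\delta}$ with probability greater than $1-\delta$.

Only the comparison with $\bar t$ used $s<n$, so the other bounds also hold for $s=n$, when every available element is examined in every iteration.
For $s\le n/2$ we have $\bar t>\log n/\log\frac1{1-p}\ge\frac{n}{2s}\log n$, which is the logarithmic saving mentioned in the introduction.

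\section{Conclusion and Future Work}

The guarantee of \textsc{SGL} does not require every element to have been examined recently at every iteration.
It is enough that the elements of one optimal solution have been examined recently on average, and the area of $D$ is an average of the right kind.
Our proof uses only the mean of this area.
A concentration bound for it might improve the dependence on the failure probability $\delta$.

\end{document}
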